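\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rot}{\operatorname{rot}}
\newcommand{\id}{\mathrm{id}}

\title{\textbf{Approximate controllability and non null controllability\\ of Oldroyd fluids with no-slip walls}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strong $L^s$--$L^r$ solutions of the nonlinear Oldroyd system, with positive viscosity and any slip parameter, in a smooth bounded domain of $\R^2$ or $\R^3$ with no-slip walls. In any prescribed time and from data of any size, a smooth force supported in an arbitrary open set brings the velocity and the stress as close as desired to any state that a force acting on the whole domain can reach. In particular, the velocity is globally approximately controllable. In contrast, if some point of the wall is at positive distance from the control region, the velocity cannot be driven exactly to zero when the initial stress is Baire-generic in $W^{1,r}$. For the Oldroyd-B model, the same holds with zero initial stress and a Baire-generic initial velocity of low regularity.
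\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ ($d=2$ or $3$) be a bounded connected open set with smooth boundary. For $T>0$, put $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$. We fix constants $\nu,a,b>0$ and $k\in[-1,1]$, and finite exponents $r>d$ and $s>1$, with $s$ close to $1$:
\begin{equation}\label{exponents}
\alpha:=1-\frac dr,\qquad \beta:=1-\frac1s<\min\Big\{\frac1{2r},\frac\alpha6\Big\}.
\end{equation}
For instance, $r=4$ and $s=26/25$ are admissible.

Let $P$ be the Helmholtz projector onto $L^r_\sigma$, the space of divergence-free fields in $L^r(\Omega)^d$ tangent to $\partial\Omega$. Let $A:=-\nu P\Delta$, with domain $\D:=W^{2,r}\cap W_0^{1,r}\cap L^r_\sigma$, and let $\mathbb S$ be the space of symmetric $d\times d$ matrices. We set
\[
Y:=(L^r_\sigma,\D)_{\beta,s},\quad \W:=W^{1,r}(\Omega;\mathbb S),\quad X:=Y\times\W,\quad E_T:=W^{1,s}(0,T;L^r_\sigma)\cap L^s(0,T;\D).
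\]
The space $Y$ is the trace space of $E_T$. It contains $W^{1,r}\cap L^r_\sigma$ and, if $r=4$, every divergence-free field in $H^1_0(\Omega)^d$. Our conventions are $(\nabla y)_{ij}=\partial_jy_i$ and $\rot y:=\nabla y-\nabla y^\top$.

Given a non-empty open set $\omega\subset\Omega$, we consider the Oldroyd system
\begin{equation}\label{distributed}
\left\{\begin{array}{ll}
y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla p=\nabla\cdot\tau+v1_\omega&\text{in }Q,\\
\tau_t+(y\cdot\nabla)\tau+g(\nabla y,\tau)+a\tau=2bD(y)&\text{in }Q,\\
\nabla\cdot y=0&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(0)=y^0,\quad\tau(0)=\tau^0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $D(y)$ and $W(y)$ are the symmetric and antisymmetric parts of $\nabla y$, and
\[
g(\nabla y,\tau):=\tau W(y)-W(y)\tau-k\big(D(y)\tau+\tau D(y)\big).
\]
The case $k=1$ is the Oldroyd-B model. Given a non-empty relatively open set $\gamma\subset\partial\Omega$, we also consider the boundary control problem
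\begin{equation}\label{boundary}
\text{system \eqref{distributed} with no body force and with } y=v1_\gamma \text{ on }\Sigma .
\end{equation}
Nothing is imposed in \eqref{boundary} on the stress of the fluid entering through $\gamma$, so this stress is part of the control.

A \emph{strong solution} of either system is a solution with
\[
y\in W^{1,s}(0,T;L^r)\cap L^s(0,T;W^{2,r}),\qquad\tau\in C^0([0,T];\W).
\]
For $(y^0,\tau^0)\in X$ and $v\in L^s(0,T;L^r(\omega))$, system \eqref{distributed} has a unique strong solution locally in time \cite{FGO}. We do not assume global existence; the control has to provide it.

The linearization at rest, which is the Stokes system with memory, is well understood. Its velocity is approximately controllable \cite{DF,CMRR}. It is not null controllable, as shown by Fern\'andez-Cara, Machado and Souza \cite{FMS} and by Maity, Mitra and Renardy \cite{MMR}; see \cite{GI} for the heat equation with memory. For nonlinear constitutive laws, Renardy studied the reachable stresses in shear flows \cite{Ren}. In \cite[Section 4.5]{FMS}, the approximate and the null controllability of \eqref{distributed} and \eqref{boundary} are left open. The authors ask there whether the nonlinear terms can change the linear picture, as they do in \cite{CL}.

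Even for Newtonian fluids, global approximate controllability with no-slip walls was a conjecture of J.-L.~Lions until very recently. It was proved by Huang, Liu and Zhuo \cite{HLZ} and by Liao, L\"u, Wang and Zhang \cite{LLWZ}. Both proofs use oscillating flows whose profiles on the wall are fixed before the frequency tends to infinity. The resulting boundary layers have velocity gradients that are not bounded in $L^1(0,T;L^\infty)$, and the remainders are handled by energy estimates. This does not control an elastic stress, which is stretched by $\nabla y$ and does not diffuse.

Our main result says that, up to closure, nothing is lost by confining the force to $\omega$.

\begin{thm}\label{thm_approx}
Let $\omega\subset\Omega$ be non-empty and open, $T>0$ and $(y^0,\tau^0)\in X$. Let $\overline y\in E_T$ be any field with $\overline y(0)=y^0$, and let $\overline\tau$ solve the second equation of \eqref{distributed} with velocity $\overline y$ and initial value $\tau^0$. For every $\delta>0$, there exists $v\in C_c^\infty(\omega\times(0,T))^d$ such that the strong solution of \eqref{distributed} exists on $[0,T]$ and
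\[
\|y(T)-\overline y(T)\|_Y+\|\tau(T)-\overline\tau(T)\|_\W<\delta .
\]
\end{thm}

\begin{coro}\label{coro_approx}
Let $T>0$, $(y^0,\tau^0)\in X$, $y^1\in Y$ and $\delta>0$. For any $\omega$ and $\gamma$ as above, each of the systems \eqref{distributed} and \eqref{boundary} has a controlled strong solution on $[0,T]$ with
\[
\|y(T)-y^1\|_{L^r}+\|\tau(T)-e^{-aT}\tau^0\|_\W<\delta .
\]
\end{coro}

\begin{remark}\rm
Every strong solution of \eqref{distributed} is one of the pairs $(\overline y,\overline\tau)$, so the set of targets in Theorem~\ref{thm_approx} is optimal up to closure. Arbitrary stresses cannot be approached. For example, if $k=1$ the constitutive law preserves the positivity of $\tau+bI$.
\end{remark}

The error in the velocity cannot be removed.

\begin{thm}\label{thm_null}
Consider \eqref{distributed} with $\partial\Omega\not\subset\overline\omega$, or \eqref{boundary} with $\overline\gamma\ne\partial\Omega$.
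\begin{enumerate}
\item[(i)] There is a dense $G_\delta$ set $\mathcal G\subset\W$ such that, if $y^0\in Y$ and $\tau^0\in\mathcal G$, no strong solution satisfies $y(T)=0$, whatever the time $T>0$ and the control.
\item[(ii)] If $k=1$, there is a dense $G_\delta$ set $\mathcal G'\subset Y$ such that the same conclusion holds for $y^0\in\mathcal G'$ and $\tau^0=0$.
\end{enumerate}
\end{thm}

Thus, for strong solutions and in the presence of an uncontrolled piece of wall, both questions of \cite{FMS} are answered. Approximate controllability of the velocity holds globally, and null controllability fails even locally.

The proof of Theorem~\ref{thm_approx} builds on several known ideas. Carrying fluid into the control region with a fast potential flow is Coron's return method \cite{Cor}. Pulling the force back as a one-form is used in \cite{HLZ,LLWZ}. The use of Lie brackets of potential flows as a drift, and of the Kelvin transform to make these flows small on the wall, appears in \cite{HLZ}. The successive enlargement of the space of available forces is in the spirit of Agrachev and Sarychev \cite{AS}.

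The new ingredient is quantitative. With Bernstein polynomials, we produce a fixed drift from fields of size $e^{\delta n}$, with $\delta$ arbitrarily small, which are of size $e^{-cn}$ near the wall. The duration of the motion can then be chosen between these two scales. The fast flow can be cut off before it reaches the wall, and it creates no boundary layer. The stress stays under control because the constitutive law respects Lie brackets up to a rotation. Each such motion extends the control region only slightly, and a connectedness argument finishes the proof.

For Theorem~\ref{thm_null}, we follow a high-frequency wave packet along a particle that stays near the wall. This is a nonlinear version of the persistence of singularities behind \cite{GI,FMS,MMR}.

Section~\ref{sec_strong} collects the facts we need on strong solutions, and Section~\ref{sec_flows} constructs the fast flows. Theorem~\ref{thm_approx} and Corollary~\ref{coro_approx} are proved in Section~\ref{sec_approx}, and Theorem~\ref{thm_null} in Section~\ref{sec_null}. Section~\ref{sec_comments} lists some remaining questions.

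\section{Strong solutions of the Oldroyd system}\label{sec_strong}

For a matrix $L$, put $L_k:=\frac12(L-L^\top)+\frac k2(L+L^\top)$ and
\[
\Gamma_0(L)\sigma:=L_k\sigma+\sigma L_k^\top,\qquad \Gamma(L,\sigma):=\Gamma_0(L)\sigma+b(L+L^\top)\qquad(\sigma\in\mathbb S).
\]
The map $\Gamma$ is linear in $L$ and affine in $\sigma$, and the constitutive law reads
\begin{equation}\label{law}
\tau_t+(y\cdot\nabla)\tau+a\tau=\Gamma(\nabla y,\tau).
\end{equation}

We use two classical properties of the Stokes operator. The first is maximal regularity \cite{GS}: for $z\in E_t$ and $t\le T$, with $C$ independent of $t$,
\begin{equation}\label{maxreg}
\|z\|_{E_t}+\|z\|_{C^0([0,t];Y)}\le C\big(\|z(0)\|_Y+\|z_t+Az\|_{L^s(0,t;L^r)}\big).
\end{equation}
The second is the description of the small fractional powers \cite{Gig,Ama}:
\begin{equation}\label{powers}
D(A^\theta)=H^{2\theta,r}\cap L^r_\sigma\qquad\text{for }0<\theta<1/(2r).
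\end{equation}
Recall also that $W^{1,r}$ is an algebra embedded in $C^{0,\alpha}$. The Gagliardo--Nirenberg inequality gives
\begin{equation}\label{convection}
\|(y\cdot\nabla)y\|_{L^r}\le C\|y\|_{L^r}^{1+\alpha/2}\|y\|_{W^{2,r}}^{1-\alpha/2}.
\end{equation}
Hence $(y\cdot\nabla)y=O(t^{\alpha/2s})$ in $L^s(0,t;L^r)$ when $y$ is bounded in $L^\infty L^r\cap L^sW^{2,r}$.

A field $y\in L^1(0,T;\D)$ has a flow $\Xi_t$ of volume-preserving $C^1$ diffeomorphisms of $\overline\Omega$. Integration along this flow gives
\begin{equation}\label{transport}
\|\sigma(t)-\sigma(0)\circ\Xi_t^{-1}\|_\W\le C\int_0^t\|\sigma_t+(y\cdot\nabla)\sigma\|_\W ,
\end{equation}
where $C$ depends on a bound for $\|y\|_{L^1\D}$. By density of smooth functions, $(f,\Xi)\mapsto f\circ\Xi$ is continuous from $W^{1,r}\times\mathrm{Diff}^1(\overline\Omega)$ to $W^{1,r}$.

\begin{lemma}\label{lem_stress}
For $y\in L^1(0,T;\D)$ and $\tau^0\in\W$, equation \eqref{law} has a unique solution in $C^0([0,T];\W)$, bounded in terms of $T$, $\|y\|_{L^1\D}$ and $\|\tau^0\|_\W$. Suppose that $\tau_n^0\to\tau^0$ in $\W$, that $y_n$ is bounded in $L^1\D$ and that $y_n\to y$ in $L^1C^1$. Then $\tau_n\to\tau$ uniformly and
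\[
\|\tau_n-\tau\|_{C^0\W}\le C\|y_n-y\|_{L^1\D}+o(1),
\]
where $C$ depends only on the bounds.
\end{lemma}

\begin{proof}
The function $\tau\circ\Xi$ solves an affine ordinary differential equation in $\W$, with coefficient $\nabla y\circ\Xi\in L^1W^{1,r}$. This gives the first assertion. For the second, $\Xi_n^{\pm1}\to\Xi^{\pm1}$ in $C^0([0,T];C^1)$. Thus $\nabla y_n\circ\Xi_n-\nabla y\circ\Xi$ tends to $0$ in $L^1C^0$, and its norm in $L^1W^{1,r}$ is at most $C\|y_n-y\|_{L^1\D}+o(1)$. Apply Gronwall's lemma and compose with $\Xi_n^{-1}$.
\end{proof}

We need a slightly more general system than \eqref{distributed}. Given $f\in L^s(0,T;L^r)$, $G\in L^\infty(0,T;\D)$ and a bounded matrix field $\mathsf K$, we look for $z\in E_T$ such that
\begin{equation}\label{general}
y=z+G,\qquad z_t+Ay=P\big(f+\mathsf Ky-(y\cdot\nabla)y+\nabla\cdot\tau\big),\qquad (z,\tau)(0)=(z^0,\tau^0)\in X,
\end{equation}
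where $\tau$ solves \eqref{law}.

\begin{lemma}\label{lem_stable}
Problem \eqref{general} has a unique local solution, which can be continued as long as $\|z\|_{E_t}$ stays bounded. For fixed $\mathsf K$, the data $(z^0,\tau^0,f,G)$ whose solution exists on $[0,T]$ form an open set. On this set, $(z,\tau)\in C^0([0,T];X)$ depends continuously on the data.
\end{lemma}

\begin{proof}
We argue as in \cite{FGO}. The set $\{z\in E_t: z(0)=z^0,\ \|z\|_{E_t}\le R\}$ is convex, and it is compact in $L^s(0,t;C^1)$ by the Aubin--Lions lemma. Insert an element of this set in the right-hand side of \eqref{general} and solve the Stokes problem. By \eqref{maxreg}, \eqref{convection} and Lemma~\ref{lem_stress}, this maps the set into itself for $R$ large and $t\le t_0$, where $R$ and $t_0$ depend only on bounds for the data. The map is continuous in $L^sC^1$, because the right-hand sides converge weakly. Schauder's theorem gives a solution, and the uniformity of $t_0$ gives the continuation criterion.

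Uniqueness follows from the $L^2$ energy estimate for the difference of two solutions. This estimate closes because $\nabla y\in L^1L^\infty$, $\tau$ is bounded and $\|(u\cdot\nabla)\tau\|_{L^2}\le C\|u\|_{H^1}\|\tau\|_\W$.

Now let a sequence of data converge. On $[0,t_0]$, compactness and uniqueness give $y_n\to y$ in $L^sC^1$. Since $y_n$ is bounded in $L^\infty L^r$, dominated convergence gives $(y_n\cdot\nabla)y_n\to(y\cdot\nabla)y$ in $L^sL^r$. Therefore
\[
\|z_n-z\|_{E_{t_0}}\le o(1)+Ct_0^{1/s}\|\tau_n-\tau\|_{C^0\W}\le o(1)+Ct_0\|z_n-z\|_{E_{t_0}} .
\]
After reducing $t_0$, again in terms of the bounds only, we obtain convergence in $C^0([0,t_0];X)$. If the limit solution exists on $[0,T]$, finitely many such steps cover this interval.
\end{proof}

The projection of a compactly supported field need not vanish on the wall. The next lemma corrects this.

\begin{lemma}\label{lem_corrector}
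Let $\widehat B\Subset\Omega$ be a ball, $0<\theta<1/(2r)$ and $0<\eps<1$. There is a linear operator $P_\eps$, acting on the fields $h\in L^r$ that vanish outside $\widehat B$ and with values in $L^r_\sigma$, such that
\[
\|Ph-P_\eps h\|_{L^r}\le C\eps^\theta\|h\|_{L^r},\qquad \|P_\eps h\|_\D\le C\|h\|_{W^{2,r}}+C\eps^{\theta-1}\|h\|_{L^r},
\]
with $C$ independent of $\eps$.
\end{lemma}

\begin{proof}
Outside $\widehat B$, $Ph$ is the gradient of a harmonic function with zero normal derivative on $\partial\Omega$. Its trace is therefore tangential, with norm at most $C\|h\|_{L^r}$ in $W^{2-1/r,r}(\partial\Omega)$. Let $u$ solve the stationary Stokes problem with this trace. Then $u\in L^r_\sigma$, $\|u\|_{W^{2,r}}\le C\|h\|_{L^r}$ and $\|Ph-u\|_\D\le C\|h\|_{W^{2,r}}$. Set $P_\eps h:=Ph-u+(I+\eps A)^{-1}u$. Both estimates follow from \eqref{powers} and
\[
\|u-(I+\eps A)^{-1}u\|_{L^r}=\eps\|A(I+\eps A)^{-1}u\|_{L^r}\le C\eps^\theta\|A^\theta u\|_{L^r}. \qedhere
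\]
\end{proof}

\section{Almost potential flows with a drift}\label{sec_flows}

To a vector field $U$ on $\R^d$ we associate the field
\[
\widehat U(x,\sigma):=\big(U(x),\Gamma(\nabla U(x),\sigma)\big)\quad\text{on }\R^d\times\mathbb S .
\]
It describes a particle together with its stress, without relaxation. Its flow, also when $U$ depends on time, has the form
\begin{equation}\label{lifted}
(x,\sigma)\mapsto\big(\Phi(x,t),\,M(x,t)\sigma+m(x,t)\big),
\end{equation}
where $\Phi$ is the flow of $U$ and $M(x,t)$ is a linear automorphism of $\mathbb S$. For vector fields, we write $[S,S']:=(S\cdot\nabla)S'-(S'\cdot\nabla)S$.

\begin{lemma}\label{lem_bracket}
Let $D$ and $D'$ be the symmetric parts of $\nabla S$ and $\nabla S'$, and let $\Theta:=(1-k^2)(DD'-D'D)$. Then
\[
[\widehat S,\widehat{S'}]=\widehat{[S,S']}+(0,\Theta\sigma-\sigma\Theta).
\]
The map $\sigma\mapsto\Theta\sigma-\sigma\Theta$ is skew-adjoint for the Frobenius product.
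\end{lemma}

\begin{proof}
Let $L=\nabla S$, $L'=\nabla S'$ and $L''=L'L-LL'$. Then $\nabla[S,S']=(S\cdot\nabla)L'-(S'\cdot\nabla)L+L''$. The second component of $[\widehat S,\widehat{S'}]-\widehat{[S,S']}$ is therefore
\[
\Gamma_0(L')\Gamma(L,\sigma)-\Gamma_0(L)\Gamma(L',\sigma)-\Gamma(L'',\sigma).
\]
Splitting $L$ and $L'$ into symmetric and antisymmetric parts, we find
\[
L'_kL_k-L_kL'_k=L''_k+\Theta,\qquad \Gamma_0(L')D-\Gamma_0(L)D'=\tfrac12(L''+L''^\top).
\]
Since $\Theta$ is antisymmetric, the lemma follows.
\end{proof}

In the next two propositions, $O\subset\Omega$ is open, $B\Subset\widehat B\Subset\Omega$ are concentric open balls, and
\begin{equation}\label{touch}
x_0\in\partial B,\qquad \overline B\setminus\{x_0\}\subset O .
\end{equation}

\begin{prop}\label{prop_flow}
Let $0<\kappa<1$. There exist a ball $B'\Subset\Omega$ centered at $x_0$, a compact set $K\subset O$ and a sequence of numbers $\eps\to0$ with the following property. For each such $\eps$, there is a smooth divergence-free field $U$, compactly supported in $\widehat B\times(0,1)$, such that:
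\begin{enumerate}
\item[(a)] $U=\nabla\vartheta+U^c+U^e$, where the three terms are smooth, $U^c$ is supported in $K\times(0,1)$ and, in the space-time $C^2$ norm, $\|U\|\le\eps^{-\kappa}$ and $\|U^e\|\le\eps^3$;
\item[(b)] at every time, $\|\Phi-\id\|_{C^3}\le\kappa$ and $\|M\|_{C^2}+\|M^{-1}\|_{C^2}+\|m\|_{C^2}\le\eps^{-\kappa}$;
\item[(c)] $\Phi(\overline{B'},1)\subset K$.
\end{enumerate}
\end{prop}

\begin{proof}
The construction gives all the bounds with an arbitrarily small constant in front. After a similarity, we may thus assume that $B$ is the unit ball and $x_0=e_1$. Fix $R>1$ smaller than the radius of $\widehat B$. Choose $\rho\in(0,1/2)$ so small that
\begin{equation}\label{choice}
\delta:=\rho\log(1/\rho)+2\rho\quad\text{satisfies}\quad e^{80\delta}<R^{\kappa/8}.
\end{equation}
Below, $n$ is a large integer, $\Lambda:=e^{2\delta n}$, and constants do not depend on $n$.

\medskip\noindent\emph{Step 1: multipoles.} Let $r_0:=(1-\rho/2)^{1/2}$ and $Jx:=x_1e_2-x_2e_1$. Define
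\[
q(x):=\frac{r_0^2(x_1^2+x_2^2)}{|x|^4},\qquad h_l=h_l^1+ih_l^2:=|x|^{2-d}\Big(\frac{r_0(x_1+ix_2)}{|x|^2}\Big)^l\quad(l\ge1).
\]
The function $h_l$ is the Kelvin transform of a harmonic polynomial, so it is harmonic for $x\neq0$. A direct computation gives $h_l^1\nabla h_l^2-h_l^2\nabla h_l^1=l\,r_0^2|x|^{-2d}q^{l-1}Jx$. Taking the Laplacian, we obtain
\begin{equation}\label{drift_l}
[\nabla h_l^1,\nabla h_l^2]=\frac{l\,r_0^2}2\,\Delta\big(|x|^{-2d}q^{l-1}Jx\big).
\end{equation}

\noindent\emph{Step 2: the drift.} Let $\chi$ be a smooth radial function, compactly supported in $\widehat B\cap\{|x|>r_0\}$ and equal to $1$ near $\{1\le|x|\le R\}$. On its support, $0\le q\le1$. The support of $\nabla\chi$ is the union of a compact set $K_0\subset B$ and a compact set $K_\infty\subset\{|x|>R\}$.

Take $\psi\in C^\infty([0,1])$ vanishing on $[0,1-\rho]$, with $\psi(r_0^2)=\psi'(r_0^2)=0$ and $\psi''(r_0^2)\ne0$. Set
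\[
V:=\Delta\big(\chi|x|^{-2d}\psi(q)Jx\big).
\]
This field is the product of $Jx$ and a function invariant under the rotations $e^{tJ}$. It is therefore divergence-free, and its flow preserves $|x|$. Since $q(x_0)=r_0^2$,
\[
V(x_0)=\psi''(r_0^2)\,|\nabla q(x_0)|^2Jx_0\ne0 .
\]
We multiply $\psi$ by a small constant, so that $\|V\|_{C^3}$ is as small as needed. The time-one flow $e^V$ then rotates $x_0$ by a small non-zero angle. By \eqref{touch},
\begin{equation}\label{inside}
e^V(x_0)\in O .
\end{equation}

The Bernstein polynomials
\[
\psi_n(q):=\sum_{j=0}^n\psi(j/n)\binom njq^j(1-q)^{n-j}=\sum_lc_l\,q^{l-1}
\]
converge to $\psi$ on $[0,1]$ together with all derivatives \cite{Lor}. Only the indices $j>(1-\rho)n$ contribute. Hence $c_l=0$ unless $n/2\le l-1\le n$, and
\begin{equation}\label{coefficients}
\sum_l|c_l|\le C\sum_{i\le\rho n}\binom ni2^i\le C\rho^{-\rho n}(1+2\rho)^n\le Ce^{\delta n}.
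\end{equation}
Let $V_n$ be defined like $V$, with $\psi_n$ in place of $\psi$. It is divergence-free and $V_n\to V$ in $C^\infty$.

\medskip\noindent\emph{Step 3: cutting off.} If $H$ is one of the fields $\nabla h_l^1$, $\nabla h_l^2$, define
\[
(H^\chi)_i:=-\frac1l\sum_j\partial_j\big(\chi\,(H_ix_j-H_jx_i)\big).
\]
This field is divergence-free. Since $H$ is divergence-free and homogeneous of degree $1-d-l$, we have $H^\chi=\chi H$ outside $K_0\cup K_\infty$. For $n/2\le l-1\le n$, put
\[
S_l:=(\nabla h_l^1)^\chi,\qquad S_l':=\frac{2c_l}{l\,r_0^2}(\nabla h_l^2)^\chi,\qquad\text{and let}\quad S_0:=V_n-\sum_l[S_l,S_l'] .
\]
The field $S_0$ is divergence-free. By \eqref{drift_l}, it is supported in $K_0\cup K_\infty$.

Differentiation only produces powers of $n$, and $q\le R^{-2}$ on $K_\infty$. Together with \eqref{coefficients}, this shows that, for large $n$, each $S\in\{S_0,S_l,S_l'\}$ satisfies
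\begin{equation}\label{blocks}
\|S\|_{C^8}\le\Lambda,\qquad S=\nabla\vartheta_S+S^c+S^e,\qquad \operatorname{supp}S^c\subset K_0,\qquad\|S^e\|_{C^2}\le\Lambda R^{-n/2}.
\end{equation}
Here $\vartheta_S$ is zero or a multiple of $\chi h_l^1$ or $\chi h_l^2$, and $S^e$ is supported in $K_\infty$. There are fewer than $\Lambda$ indices $l$.

\medskip\noindent\emph{Step 4: cycles.} Let $N:=\lceil\Lambda^{12}\rceil$ and $\eta:=N^{-1/2}$. One \emph{cycle} is the following motion. For each $l$ in turn, follow the lifts of $S_l$, $S_l'$, $-S_l$, $-S_l'$, each during a time $\eta$. Then follow $\widehat{S_0}$ during a time $\eta^2$.

We measure maps of the form \eqref{lifted} by the $C^3$ norm of $\Phi$ and the $C^2$ norms of $M$ and $m$. By Taylor's formula in $\eta$, the four flows associated with $l$ compose to $\id+\eta^2[\widehat{S_l},\widehat{S_l'}]+O(\eta^3\Lambda^3)$. Composing these maps and using Lemma~\ref{lem_bracket}, we see that a full cycle equals
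\[
\id+\eta^2\big(\widehat{V_n}+(0,\mathcal K(x)\sigma)\big)+O(\eta^3\Lambda^5),
\]
where $\mathcal K(x)$ is skew-adjoint and $\|\mathcal K\|_{C^2}\le C\Lambda^3$. Since $\eta\Lambda^5\to0$, the three components of a cycle are
\[
\Phi_*=\id+N^{-1}\big(V+o(1)\big),\qquad M_*=I+N^{-1}\mathcal K+O(N^{-1}),\qquad m_*=O(N^{-1}).
\]
An incomplete cycle is $\id+O(\eta\Lambda^2)=\id+o(1)$.

We perform $N$ cycles. The iterates of $\Phi_*$ form a consistent Euler scheme for $V$. By the discrete Gronwall lemma, $\|\Phi_*^j-\id\|_{C^3}\le C_*\|V\|_{C^3}+o(1)$ for $j\le N$, where $C_*$ is an absolute constant once $\|V\|_{C^3}\le1$. Moreover, $\Phi_*^N\to e^V$ uniformly. This gives the first bound in (b). With \eqref{inside} it also gives (c), for a small ball $B'$ and with $K$ the union of $K_0$ and a small closed ball around $e^V(x_0)$.

Because $\mathcal K$ is skew-adjoint,
\[
|\sigma|\le|(I+N^{-1}\mathcal K)\sigma|\le(1+CN^{-2}\Lambda^6)|\sigma|.
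\]
Hence $|M_*^{\pm1}|\le1+C/N$ pointwise, and any product of at most $N$ values of $M_*$, or of $M_*^{-1}$, is bounded. The first two derivatives of $M_*^{\pm1}$ are $O(\Lambda^3/N)$. After $j$ cycles, $M$ is the ordered product of the $M_*\circ\Phi_*^i$, $i<j$, and $m$ is a sum of $j$ partial products applied to the $m_*\circ\Phi_*^i$. Leibniz's rule gives
\[
\|M\|_{C^2}+\|M^{-1}\|_{C^2}+\|m\|_{C^2}\le C\Lambda^6
\]
throughout the motion.

The motion consists of at most $C\Lambda^{13}$ elementary flows. We run them on consecutive subintervals of $(0,1)$ of equal length, each with a rescaled copy of a fixed smooth compactly supported time profile. This defines $U$. By \eqref{blocks}, it has the decomposition in (a), with $\|U\|_{C^2}\le C\Lambda^{40}$ and $\|U^e\|_{C^2}\le C\Lambda^{40}R^{-n/2}$. Take $\eps:=R^{-n/8}$. By \eqref{choice}, $\Lambda^{40}=o(\eps^{-\kappa})$, and the remaining bounds follow.
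\end{proof}

\section{Approximate controllability}\label{sec_approx}

\subsection{A velocity jump near $x_0$}

\begin{prop}\label{prop_jump}
Assume \eqref{touch}. There are a ball $B'\Subset\Omega$ centered at $x_0$ and a compact set $K\subset O$ with the following property. Let $\phi\in C_c^\infty(B')^d$ be divergence-free and let $(y^0,\tau^0)\in X$. Along a sequence $\eps\to0$, there are forces $f\in L^s(0,\eps;L^r)$ supported in $K$ such that the strong solution of \eqref{distributed}, with $f$ in place of $v1_\omega$, exists on $[0,\eps]$ and
\[
(y(\eps),\tau(\eps))\to(y^0+\phi,\tau^0)\quad\text{in }X .
\]
\end{prop}

\begin{proof}
Fix $\theta\in(\beta,1/(2r))$. We apply Proposition~\ref{prop_flow} with a small $\kappa<\min\{\beta/2,\theta-\beta\}$. In this proof, $C$ denotes constants independent of $\eps$, $\kappa$, $\phi$ and $(y^0,\tau^0)$, while $C_1$ is only independent of $\eps$. We may thus assume from the start that $C\kappa\le1/2$ for the finitely many constants $C$ that occur.

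\medskip\noindent\emph{Step 1: the force.} Replace $U(x,t)$ by $(3/\eps)U(x,3t/\eps)$ on $[0,\eps/3]$. Extend it by zero on $[\eps/3,2\eps/3]$ and by $U(t):=-U(\eps-t)$ on $[2\eps/3,\eps]$. Do the same with $\vartheta$, $U^c$ and $U^e$. The flow \eqref{lifted} retraces its path, so $(\Phi,M,m)=(\id,I,0)$ at $t=0$ and at $t=\eps$.

Let $F:=\nabla\Phi$. Let $\zeta(t)$ be smooth, equal to $0$ for $t\le\eps/3$ and to $1$ for $t\ge2\eps/3$, with $|\zeta'|\le C/\eps$. With the notation $\mathcal N(Z):=Z_t-\nu\Delta Z+(\rot Z)y$, we take
\[
f:=\mathcal N(U^c)+\zeta'\,(F^{-\top}\phi)\circ\Phi^{-1}.
\]
By (a) and (c), $f$ is supported in $K$. It depends on $y$ through the term $(\rot U^c)y$, which is allowed in \eqref{general}. Let $(y,\tau)$ be the maximal solution.

\medskip\noindent\emph{Step 2: change of variables.} Put $u:=y-U$. The field $\mathcal N(\nabla\vartheta)$ is a gradient, and $(y\cdot\nabla)y=(\rot y)y+\frac12\nabla|y|^2$. Hence, modulo gradients,
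\[
u_t+(U\cdot\nabla)u+\nabla U^\top u=\nu\Delta u-(u\cdot\nabla)u+\nabla\cdot\tau-\mathcal N(U^e)+\zeta'\,(F^{-\top}\phi)\circ\Phi^{-1}.
\]
Define $w$, $\sigma$ and $h$ by
\[
u\circ\Phi=Fw,\qquad\tau\circ\Phi=M\sigma+m,\qquad h:=(F^\top F-I)w .
\]
The map $\Phi$ preserves volume and is the identity outside $\widehat B$. So $w$ is divergence-free and vanishes on $\partial\Omega$, and $h$ vanishes outside $\widehat B$.

Compose the equation for $u$ with $\Phi$ and multiply by $F^\top$. Gradients remain gradients, and the left-hand side becomes $\partial_t(F^\top u\circ\Phi)=\partial_t(w+h)$. Thus
\begin{equation}\label{eq_w}
\partial_t(w+Ph)+Aw=\zeta'\phi+P\mathcal R,
\end{equation}
where
\[
\mathcal R:=\nu\big(F^\top(\Delta u)\circ\Phi-\Delta w\big)+F^\top\big(\nabla\cdot\tau-(u\cdot\nabla)u-\mathcal N(U^e)\big)\circ\Phi .
\]
By the definition of $M$ and $m$, the field $U$ also disappears from \eqref{law}:
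\begin{equation}\label{eq_sigma}
\sigma_t+(w\cdot\nabla)\sigma=M^{-1}\Big[\Gamma(\nabla u\circ\Phi,M\sigma+m)-a(M\sigma+m)-\big((w\cdot\nabla)M\big)\sigma-(w\cdot\nabla)m\Big].
\end{equation}

Finally, let $z:=w+P_\eps h-\zeta\phi-e^{-tA}y^0$. Then $z(0)=0$ and, by \eqref{eq_w},
\begin{equation}\label{eq_z}
z_t+Az=P\mathcal R-(P-P_\eps)h_t+AP_\eps h-\zeta A\phi .
\end{equation}

\noindent\emph{Step 3: estimates.} Let $t\le\eps$ be a time of existence such that $\mathcal Z:=\|z\|_{E_t}\le1$. Time norms are taken on $(0,t)$, and $o(1)$ refers to $\eps\to0$, uniformly in $t$. Note that $\|e^{-\,\cdot\,A}y^0\|_{E_\eps}=o(1)$.

By (b), $\|h\|_{W^{j,r}}\le C\kappa\|w\|_{W^{j,r}}$ for $j=0,2$. The definition of $z$ and Lemma~\ref{lem_corrector} first give $\|w\|_{L^\infty L^r}\le C_1$. They then give $\|P_\eps h\|_{L^s\D}\le C\kappa\|w\|_{L^s\D}+C_1\eps^{\theta-\beta}$. Consequently,
\begin{equation}\label{est_w}
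\|w\|_{L^s\D}\le C\mathcal Z+o(1),\qquad\|P_\eps h\|_{L^s\D}\le C\kappa\mathcal Z+o(1).
\end{equation}

Since $|F_t|\le C\eps^{-1-\kappa}$, we have $\|h_t\|_{L^sL^r}\le C_1\eps^{-\beta-\kappa}+C\kappa\|w_t\|_{L^sL^r}$. The definition of $z$ gives $\|w_t\|_{L^sL^r}\le C_1\eps^{-\beta}+C\|h_t\|_{L^sL^r}$. Hence $\|h_t\|_{L^sL^r}\le C_1\eps^{-\beta-\kappa}$, and
\begin{equation}\label{est_h}
\|(P-P_\eps)h_t\|_{L^sL^r}\le C_1\eps^{\theta-\beta-\kappa}=o(1).
\end{equation}

By (b), the right-hand side of \eqref{eq_sigma} has norm in $\W$ at most $C\eps^{-2\kappa}(1+\|w\|_\D)(1+\|\sigma\|_\W)$. H\"older's inequality and \eqref{est_w} give
\[
\int_0^t\eps^{-2\kappa}(1+\|w\|_\D)\le C_1\eps^{\beta-2\kappa}=o(1).
\]
In particular, the flow of $w$ tends to the identity in $C^1$. From \eqref{transport} and Gronwall's lemma, we obtain
\begin{equation}\label{est_sigma}
\|\sigma-\tau^0\|_{L^\infty\W}=o(1).
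\end{equation}

It remains to estimate $\mathcal R$ in $L^sL^r$. Since $\|\Phi-\id\|_{C^3}\le\kappa$, the viscous term is at most $C\kappa\|w\|_{L^s\D}$. By \eqref{est_sigma}, the stress term is at most $C_1\eps^{1/s-\kappa}$. The convection term is $o(1)$ by \eqref{convection}. By (a), $\|\mathcal N(U^e)\|_{L^r}\le C\eps+C\eps^2\|y\|_{L^r}\le C_1\eps^{1-\kappa}$.

\medskip\noindent\emph{Step 4: conclusion.} Applying \eqref{maxreg} to \eqref{eq_z}, we find $\mathcal Z\le C\kappa\mathcal Z+o(1)$, that is, $\mathcal Z=o(1)$. For small $\eps$, continuity in $t$ shows that $\mathcal Z\le1$ as long as the solution exists in $[0,\eps]$. For fixed $\eps$, the above estimates then bound $\|y\|_{E_t}$. By Lemma~\ref{lem_stable}, the solution exists on $[0,\eps]$.

At $t=\eps$ we have $h=0$, $y=w$ and $\tau=\sigma$. Thus $y(\eps)=z(\eps)+\phi+e^{-\eps A}y^0\to y^0+\phi$ in $Y$ by \eqref{maxreg}, and $\tau(\eps)\to\tau^0$ in $\W$ by \eqref{est_sigma}.
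\end{proof}

\subsection{Proof of Theorem~\ref{thm_approx}}

For $\mathbf x\in X$, consider the pairs $(t,\mathbf x')$ such that some control in $L^s(0,t;L^r(\omega))$ steers $\mathbf x$ to $\mathbf x'$ at time $t$. We write $\mathbf x\overset t\rightsquigarrow\mathbf x'$ if $(t,\mathbf x')$ lies in the closure of this set in $[0,\infty)\times X$. By Lemma~\ref{lem_stable}, a control that works from one state works approximately from nearby states. Therefore
\begin{equation}\label{transitive}
\mathbf x\overset t\rightsquigarrow\mathbf x'\ \text{ and }\ \mathbf x'\overset{t'}\rightsquigarrow\mathbf x''\quad\Longrightarrow\quad\mathbf x\overset{t+t'}\rightsquigarrow\mathbf x''.
\end{equation}
Let $\mathcal J$ be the set of $\phi\in\D$ such that $(y,\tau)\overset0\rightsquigarrow(y+c\phi,\tau)$ for all $(y,\tau)\in X$ and $c\in\R$. By \eqref{transitive}, it is a vector space. Let $\mathcal F$ be the closure of $\mathcal J+PL^r(\omega)$ in $L^r_\sigma$.

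\medskip\noindent\textbf{Claim 1.} \emph{If $\mathbf x=(y,\tau)$ is a strong solution on $[0,t_1]$ with a force $f$ such that $Pf\in L^s(0,t_1;\mathcal F)$, then $\mathbf x(0)\overset{t_1}\rightsquigarrow\mathbf x(t_1)$.}

\begin{proof}
By Lemma~\ref{lem_stable}, we may assume that $Pf$ is a step function with values in $\mathcal J+PL^r(\omega)$. Then $Pf=P(v1_\omega)+G'$, where $G$ is continuous and piecewise affine with values in $\mathcal J$, and $G(0)=0$. The function $z=y-G$ solves \eqref{general} with force $v1_\omega$ and $\mathsf K=0$.

Approximate $G$ uniformly by step functions $G_n$ with values in $\mathcal J$ and the same values at $0$ and $t_1$. By Lemma~\ref{lem_stable}, the corresponding solutions exist for large $n$, and $(z_n+G_n,\tau_n)(t_1)\to\mathbf x(t_1)$. The pair $(z_n+G_n,\tau_n)$ solves \eqref{distributed} with control $v$, apart from finitely many jumps of the velocity, all of which lie in $\mathcal J$. We conclude with \eqref{transitive}.
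\end{proof}

\noindent\textbf{Claim 2.} $\mathcal F=L^r_\sigma$.

\begin{proof}
Let $\mathcal F^\perp\subset L^{r'}_\sigma$ be the annihilator of $\mathcal F$, and let $O$ be the largest open subset of $\Omega$ on which all its elements vanish. Then $\omega\subset O$. By the Hahn--Banach theorem, $Pf\in\mathcal F$ whenever $f\in L^r$ is supported in $O$. It suffices to show that $O=\Omega$.

Suppose not. Since $\Omega$ is connected, some $x'\in O$ is closer to $\Omega\setminus O$ than to $\partial\Omega$. Let $x_0\in\Omega\setminus O$ be a nearest point to $x'$. The ball $B$ with diameter $[x',x_0]$ satisfies \eqref{touch}. By Proposition~\ref{prop_jump} and Claim~1, $\mathcal J$ contains all divergence-free test fields in a ball $B'$ centered at $x_0$.

Every element of $\mathcal F^\perp$ is then curl-free and divergence-free in $B'$, hence harmonic there. It vanishes in $B\cap B'$, so it vanishes in $B'$. Thus $x_0\in O$, a contradiction.
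\end{proof}

The pair $\overline{\mathbf x}=(\overline y,\overline\tau)$ is a strong solution with the force in $L^sL^r$ defined by its momentum equation. By the two claims, $\overline{\mathbf x}(0)\overset t\rightsquigarrow\overline{\mathbf x}(t)$ for every $t<T$. Hence there are times $t_n<T$, with $t_n\to T$, and controls in $\omega$ whose states at time $t_n$ tend to $\overline{\mathbf x}(T)$.

Extend these controls by zero on $[t_n,T]$. Lemma~\ref{lem_stable}, applied to the unforced solution starting from $\overline{\mathbf x}(T)$, shows that for large $n$ the solutions exist up to time $T$, and that their final states tend to $\overline{\mathbf x}(T)$. Finally, $C_c^\infty(\omega\times(0,T))$ is dense in $L^s(0,T;L^r(\omega))$, and the same lemma allows us to take a smooth control. \qed

\subsection{Proof of Corollary~\ref{coro_approx}}

By density, assume that $y^1\in\D$. Let $\chi\in C_c^\infty(\R)$ with $\chi(0)=1$ and, for small $\eta>0$, put
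\[
\overline y(t):=\chi(t/\eta)e^{-tA}y^0+\chi((T-t)/\eta)\,y^1 .
\]
This field joins $y^0$ to $y^1$, and it tends to $0$ in $L^1\D$ as $\eta\to0$. By Lemma~\ref{lem_stress}, $\overline\tau(T)\to e^{-aT}\tau^0$ in $\W$. Theorem~\ref{thm_approx} gives the result for \eqref{distributed}.

For \eqref{boundary}, take a smooth bounded domain $\Omega'\supset\Omega$ such that $\partial\Omega\setminus\gamma\subset\partial\Omega'$ and $\omega:=\Omega'\setminus\overline\Omega\neq\emptyset$. Extend $\tau^0$ in $W^{1,r}$, and extend $y^0$ and $y^1$ by zero. By \eqref{powers} and reiteration, extension by zero maps $Y(\Omega)$ into $Y(\Omega')$. Apply the first part in $\Omega'$ and restrict the solution to $\Omega$. \qed

\section{Lack of null controllability}\label{sec_null}

Under the assumptions of Theorem~\ref{thm_null}, there is a ball $\mathcal U$, centered at a point $x_*\in\partial\Omega$, that does not meet the control region. Fix points $x^j\in\Omega$ with $x^j\to x_*$. Let $\mu:=\alpha/3$ and fix $\mu'\in(2\beta,\mu)$, which is possible by \eqref{exponents}.

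Take a real function $\chi\in C_c^\infty(\R^d)$ with $\int\chi^2=1$. For large $\lambda$, set
\[
\ell:=\lambda^{\mu-1},\qquad\psi_\lambda(x):=\ell^{-d/r'}\chi(x/\ell)\,e^{-i\lambda x_1}.
\]
The norm of $\psi_\lambda$ in $L^{r'}$ does not depend on $\lambda$. We measure the oscillations of the data near $x^j$ by
\[
S_{j,\lambda}(\tau^0):=\lambda\int\tau^0\,\psi_\lambda(x-x^j)\,dx,\qquad w_{j,\lambda}(y^0):=\frac1{i\lambda}\int(\rot y^0)e_1\,\psi_\lambda(x-x^j)\,dx,
\]
the second integral being a distributional pairing. Note that $w_{j,\lambda}\cdot e_1=0$. Linear maps are extended to complex arguments, and $\mathbb S_{\mathbb C}$ is the complexification of $\mathbb S$.

\begin{prop}\label{prop_necessary}
Suppose that a strong solution with data $(y^0,\tau^0)\in X$ satisfies $y(T)=0$. Then there exist $j$, a non-zero linear map $\mathcal M:\mathbb S_{\mathbb C}\to\mathbb C^d$ and a constant $C$ such that, for all large $\lambda$,
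\begin{equation}\label{necessary}
\Big|\mathcal M\Big(S_{j,\lambda}+\frac i\nu\Gamma\big(w_{j,\lambda}\otimes e_1,\tau^0(x^j)\big)\Big)\Big|\le C\lambda^{-\mu'}+C\lambda^{-2\beta}|w_{j,\lambda}| .
\end{equation}
If $k=1$, the map $w\mapsto\mathcal M\,\Gamma(w\otimes e_1,0)$ is injective on $\{w\in\mathbb C^d:w\cdot e_1=0\}$.
\end{prop}

The proof occupies the next two subsections. Constants may depend on the solution, but not on $\lambda$.

\subsection{Wave packets along a particle path}

We have $y\in L^1C^1$ and $y=0$ on $\mathcal U\cap\partial\Omega$. By Gronwall's lemma, for large $j$ the path $\mathsf x(t)$ of the particle starting at $x^j$ stays in $\mathcal U\cap\Omega$ for $0\le t\le T$. Fix such a $j$, and a radius $\varrho>0$ such that the closed balls $B_t$ of center $\mathsf x(t)$ and radius $\varrho$ lie in $\mathcal U\cap\Omega$. Put $N(t):=1+\|y(t)\|_{W^{2,r}(B_t)}$, so that $N\in L^s(0,T)$.

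\begin{lemma}\label{lem_interior}
$N\in L^q(T/2,T)$ for every finite $q$.
\end{lemma}

\begin{proof}
All spaces are local in $(\mathcal U\cap\Omega)\times(0,T]$, where
\[
(\partial_t-\nu\Delta)\rot y=\rot\big(\nabla\cdot\tau-(y\cdot\nabla)y\big).
\]
Suppose that $y\in L^qW^{2,r}$, and let $q_1:=q/(1-\alpha/2)\le2q$. Since $y\in L^\infty L^r$, inequality \eqref{convection} and interpolation show that $(y\cdot\nabla)y$ and $\nabla y$ belong to $L^{q_1}L^r$. After multiplication by a cutoff function, $\rot y$ thus solves a heat equation with source in $L^{q_1}W^{-1,r}$. Maximal regularity gives $\rot y\in L^{q_1}W^{1,r}$. Since $\Delta y=\nabla\cdot\rot y$, interior elliptic estimates give $y\in L^{q_1}W^{2,r}$. Now iterate, starting from $q=s$.
\end{proof}

Let $L(t):=\nabla y(\mathsf x(t),t)$ and $\tau_*(t):=\tau(\mathsf x(t),t)$. Then $|L|+|\tau_*'|\le CN$. Let $F'=LF$ with $F(0)=I$, and put $\xi:=F^{-\top}e_1$, so that $\xi'=-L^\top\xi$. The norm of $\xi$ is bounded above and below. Denote by $\Pi(t)$ the orthogonal projection onto $\xi(t)^\perp$, and define
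\[
\langle f\rangle(t):=\int f(x,t)\,\psi_\lambda\big(F(t)^{-1}(x-\mathsf x(t))\big)\,dx .
\]
We use three rules. In the first, the norms may be restricted to the support of the test function, which has diameter $O(\ell)$. In the second they are taken on $B_t$.

\emph{Derivatives.} For $m=0,1,2$ and any multi-index $\mathsf n$,
\begin{equation}\label{rule1}
|\langle f\rangle|\le C\lambda^{-m}\|f\|_{W^{m,r}},\qquad\langle\partial^{\mathsf n}f\rangle=(i\lambda\xi)^{\mathsf n}\langle f\rangle+O\big(\lambda^{|\mathsf n|-m-\mu}\|f\|_{W^{m,r}}\big).
\end{equation}
For the first bound, integrate by parts repeatedly against the phase. Each step gains $\lambda^{-1}$ if the derivative falls on $f$, and $(\lambda\ell)^{-1}=\lambda^{-\mu}$ if it falls on the envelope. Stop when the total gain reaches $\lambda^{-m}$; at most $m$ derivatives have then fallen on $f$. The bound holds for any smooth envelope, so Leibniz's rule gives the second formula.

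\emph{Products.} For $f,h\in W^{1,r}$,
\begin{equation}\label{rule2}
\langle fh\rangle=f(\mathsf x)\langle h\rangle+h(\mathsf x)\langle f\rangle+O\big(\lambda^{-1-\mu}\|f\|_{W^{1,r}}\|h\|_{W^{1,r}}\big).
\end{equation}
Indeed, $\langle1\rangle=O(\lambda^{-2})$. On the support of the test function, the product $(f-f(\mathsf x))(h-h(\mathsf x))$ has $W^{1,r}$ norm at most $C\ell^\alpha\|f\|_{W^{1,r}}\|h\|_{W^{1,r}}$, and $\ell^\alpha\le\lambda^{-\mu}$.

\emph{Transport.} The test function is transported by the divergence-free affine field $y_*:=\mathsf x'+L(x-\mathsf x)$. Thus
\begin{equation}\label{rule3}
\langle f\rangle'=\langle f_t+(y_*\cdot\nabla)f\rangle,\qquad |y-y_*|\le CN\ell^{1+\alpha}\le CN\lambda^{-1-\mu}\ \text{ on its support}.
\end{equation}

For a vector field $f$, let $\{f\}:=\langle\rot f\rangle\xi/(i\lambda|\xi|^2)$. This quantity vanishes on gradients. By \eqref{rule1}, it equals $\Pi\langle f\rangle+O(\lambda^{-m-\mu}\|f\|_{W^{m,r}})$. Set
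\[
w:=\{y\},\qquad S:=\lambda\langle\tau\rangle .
\]
Their initial values are $w_{j,\lambda}$ and $S_{j,\lambda}$. We have $|S|\le C$ and $|w|\le C\min\{1,\lambda^{-2}N\}$. Since $\nabla\cdot y=0$, rule \eqref{rule1} also gives
\begin{equation}\label{gradient}
\langle\nabla y\rangle=i\lambda\,w\otimes\xi+O\big(\lambda^{1-\mu}\min\{1,\lambda^{-2}N\}\big).
\end{equation}

The commutator of $\rot$ and $y_*\cdot\nabla$ is a first-order operator whose coefficients are $O(N)$ and independent of $x$. Hence
\[
w'=\big\{\nu\Delta y+\nabla\cdot\tau-\nabla\cdot\big(y\otimes(y-y_*)\big)\big\}+O\big(N\lambda^{-1}|\langle\nabla y\rangle|\big).
\]
Similarly, $S'=\lambda\langle\Gamma(\nabla y,\tau)-a\tau-((y-y_*)\cdot\nabla)\tau\rangle$. Using \eqref{rule1}--\eqref{gradient}, we arrive at
\begin{align}
w'&=-\nu\lambda^2|\xi|^2w+i\Pi S\xi+O\big(N|w|+N\lambda^{-\mu}\big),\label{ode_w}\\
S'&=-aS+\Gamma_0(L)S+i\lambda^2\Gamma(w\otimes\xi,\tau_*)+O\big(N\lambda^{-\mu}\big).\label{ode_S}
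\end{align}

\subsection{Estimates at the initial and final times}

The terms of order $\lambda^2$ cancel in the derivative of
\[
\widetilde S:=S+\frac i{\nu|\xi|^2}\Gamma(w\otimes\xi,\tau_*).
\]
More precisely, $\widetilde S'=\mathcal A(t)\widetilde S+O(N|w|+N\lambda^{-\mu})$, where
\[
\mathcal A(t)\sigma:=-a\sigma+\Gamma_0(L)\sigma-\frac1{\nu|\xi|^2}\Gamma\big((\Pi\sigma\xi)\otimes\xi,\tau_*\big).
\]
The operator $\mathcal A$ is integrable in time and independent of $\lambda$. Define
\[
\mathcal M\sigma(0):=(\Pi\sigma\xi)(T),\qquad\text{where }\sigma'=\mathcal A\sigma .
\]
The flow of this linear equation is invertible, so $\mathcal M\ne0$.

From \eqref{ode_w} and Gronwall's lemma, $|w(t)|\le Ce^{-c\lambda^2t}|w(0)|+C\lambda^{-\mu}$ for some $c>0$. H\"older's inequality then gives $\int_0^TN|w|\le C\lambda^{-2\beta}|w(0)|+C\lambda^{-\mu}$. Since $y(T)=0$, we have $w(T)=0$ and $\widetilde S(T)=S(T)$. Therefore
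\begin{equation}\label{propagation}
\big|\mathcal M\widetilde S(0)-(\Pi S\xi)(T)\big|\le C\lambda^{-2\beta}|w(0)|+C\lambda^{-\mu}.
\end{equation}

Next, let $\mathcal E(t):=\exp(-\nu\lambda^2\int_t^T|\xi|^2)$. Duhamel's formula for \eqref{ode_w} on $[T/2,T]$ reads
\[
0=\mathcal E(T/2)\,w(T/2)+\int_{T/2}^T\mathcal E\,\big(i\Pi S\xi+O(N^2\lambda^{-\mu})\big)\,dt .
\]
By \eqref{ode_S}, $|(\Pi S\xi)'|\le CN$. By Lemma~\ref{lem_interior}, $\Pi S\xi$ is thus bounded in $C^{0,1/2}([T/2,T])$. On this interval, $\int\mathcal E\ge c\lambda^{-2}$ and $\|\mathcal E\|_{L^{q'}}\le C\lambda^{2/q-2}$. It follows that
\[
|(\Pi S\xi)(T)|\le C\lambda^{-1}+C\lambda^{2/q-\mu}\|N^2\|_{L^q(T/2,T)}\le C\lambda^{-\mu'}
\]
for $q$ large. Together with \eqref{propagation}, this proves \eqref{necessary}.

Finally, let $k=1$, so that $\Gamma(L,\tau_*)=L(\tau_*+bI)+(\tau_*+bI)L^\top$. If $\sigma'=\mathcal A\sigma$, the vector $u:=\sigma\xi$ satisfies the closed linear equation
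\[
u'=(L-a)u-\frac{\xi\cdot(\tau_*+bI)\xi}{\nu|\xi|^2}\,\Pi u,\qquad\text{and hence}\quad(\xi\cdot u)'=-a\,\xi\cdot u .
\]
Take $\sigma(0)=\Gamma(w\otimes e_1,0)$ with $w\ne0$ and $w\cdot e_1=0$. Then $u(0)=bw$, so $\xi\cdot u\equiv0$ and $\mathcal M\sigma(0)=u(T)\neq0$. This completes the proof of Proposition~\ref{prop_necessary}. \qed

\subsection{Non-controllable data: proof of Theorem~\ref{thm_null}}

Let $\varphi_\lambda(x):=\ell^{-d/r}\chi((x-x^j)/\ell)\,e^{i\lambda(x-x^j)\cdot e_1}$. Then $\|\varphi_\lambda\|_{W^{m,r}}\le C\lambda^m$. The integral of $\varphi_\lambda\psi_\lambda(\cdot-x^j)$ equals $1$, and that of $\overline{\varphi_\lambda}\psi_\lambda(\cdot-x^j)$ tends to $0$.

\medskip\noindent(i) For each $j$, each large integer $n$ and each open ball $\mathcal B$ in a countable base of $\mathbb S_{\mathbb C}$, consider the open set
\[
\{\tau^0\in\W:\ \lambda^\beta S_{j,\lambda}(\tau^0)\in\mathcal B\text{ for some }\lambda\ge n\}.
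\]
This set is dense. Indeed, let $\tau^0$ be smooth and let $\sigma_*$ be the center of $\mathcal B$. Then $\tau^0_\lambda:=\tau^0+2\lambda^{-1-\beta}\operatorname{Re}(\sigma_*\varphi_\lambda)$ tends to $\tau^0$ in $\W$, and $\lambda^\beta S_{j,\lambda}(\tau^0_\lambda)\to\sigma_*$. Let $\mathcal G$ be the intersection of all these sets. By Baire's theorem, it is a dense $G_\delta$.

Suppose that $y^0\in Y$, $\tau^0\in\mathcal G$ and $y(T)=0$. Interpolating \eqref{rule1} between $m=0$ and $m=2$ gives $|w_{j,\lambda}(y^0)|\le C\lambda^{-2\beta}\|y^0\|_Y$. By \eqref{necessary}, $\mathcal M(\lambda^\beta S_{j,\lambda}(\tau^0))\to0$. But every element of $\mathbb S_{\mathbb C}$ is a limit point of $\lambda^\beta S_{j,\lambda}(\tau^0)$ as $\lambda\to\infty$. This contradicts $\mathcal M\ne0$.

\medskip\noindent(ii) The divergence-free fields $y_\lambda:=\lambda^{-1}(e_2\partial_1-e_1\partial_2)\operatorname{Re}\varphi_\lambda$ satisfy $\|y_\lambda\|_Y\le C\lambda^{2\beta}$ and $|w_{j,\lambda}(y_\lambda)|\to1/2$. Since $\mu'>2\beta$, the norms of the maps $\lambda^{\mu'}w_{j,\lambda}$ on $Y$ tend to infinity. By the Banach--Steinhaus theorem, there is a dense $G_\delta$ set $\mathcal G'\subset Y$ on which
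\[
\limsup_{\lambda\to\infty}\lambda^{\mu'}|w_{j,\lambda}(y^0)|=\infty\quad\text{for every }j.
\]
Suppose that $k=1$, $\tau^0=0$ and $y(T)=0$. Proposition~\ref{prop_necessary} gives $|w_{j,\lambda}|\le C\lambda^{-\mu'}+C\lambda^{-2\beta}|w_{j,\lambda}|$ for some $j$. Hence $|w_{j,\lambda}|\le C\lambda^{-\mu'}$ for large $\lambda$, and $y^0\notin\mathcal G'$. \qed

\section{Additional comments and questions}\label{sec_comments}

\subsection{Regularity of the solutions and of the data}

The proof of Theorem~\ref{thm_null} uses the equations, the regularity of the solution and the identity $y(T)=0$ only near $x_*$. It therefore applies to rougher controls, as long as the solution is strong near that point. It says nothing about solutions that are merely weak there.

The non-controllable data have finite regularity, and we have not shown that they can be taken in $C^\infty$. It would be interesting to know whether the data that can be stopped must be analytic near the uncontrolled wall.

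\subsection{Zero initial stress for other slip parameters}

Part (ii) of Theorem~\ref{thm_null} relies on the closed equation for $\sigma\xi$, which we derived for $k=1$. For $|k|<1$, Lemma~\ref{lem_bracket} shows that a cyclic deformation can rotate the stress. The map $\mathcal M$ might then vanish on the stresses created by the initial velocity. We leave null controllability with $\tau^0=0$ open in this range.

\subsection{Controls with fewer components}

For the Navier--Stokes equations, one scalar control is enough \cite{HLZ,LLWZ}. The force in Proposition~\ref{prop_jump} uses all $d$ components. We do not know whether Theorem~\ref{thm_approx} holds with a force of fixed direction.

\end{document}
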